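# Logarithmic last-iterate rates for a simultaneous method with bounded norm-free stepsizes for split equality problems of strictly pseudononspreading mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Che and Li proved weak convergence, without a rate, of a simultaneous method for the split equality problem of two finite families of $\rho_i$-strictly pseudononspreading mappings with relaxation parameters $\lambda_i$. For consistent problems and bounded stepsizes, we show that the squared residuals of the $k$th iterate are at most $CD^2(\log k)^{-\kappa}$. Here $D$ is the initial distance to the solution set, $\kappa>0$ is explicit, and $C$ depends only on the numerical parameters. Conversely, if one family has at least two members and the Mann weight is constant, no uniform bound decays faster than every power of $\log k$.

The two exponents agree if two members of one family attain $\delta=\min_i(1-\rho_i-\lambda_i)$, the constant Mann weight is at least $1/2$, and the stepsizes follow a nonincreasing norm-free rule with factor $\theta\le2/3$. The worst-case order is then exactly $(\log k)^{-\log_2(1+\delta)}$. For odd mappings and bounded stepsizes, we also prove strong convergence.

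**MSC:** 47H09; 47J25; 65K10

**Keywords:** split equality problem; strictly pseudononspreading mapping; last iterate; rate of asymptotic regularity

## 1 Introduction

Many models in image reconstruction and radiation therapy consist of two constrained unknowns linked by a linear equation. Let $H_1,H_2,H_3$ be real Hilbert spaces, and let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded linear operators. Let $T_1,\dots,T_N$ be self-mappings of $H_1$, and let $T_{N+1},\dots,T_m$ be self-mappings of $H_2$. We consider the problem of finding

$$x\in\bigcap_{i\le N}F(T_i),\quad y\in\bigcap_{i>N}F(T_i)\quad\text{such that}\quad Ax=By. \tag{1.1}$$

Its solution set is denoted by $\Gamma$.

Moudafi [1] introduced the split equality problem, and Moudafi and Al-Shemas [2] gave a simultaneous method whose stepsizes depend on $\|A\|$ and $\|B\|$. Following López *et al.* [3], Zhao [4] and Che and Li [5] removed this dependence. In [5], each $T_i$ is $\rho_i$-strictly pseudononspreading. The families enter through the $T$-mappings of [6],

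$$U=V_N\cdots V_1,\qquad V=V_m\cdots V_{N+1},\qquad V_i=(1-\lambda_i)I+\lambda_iT_i,$$

where $\lambda_i>0$ and $\delta_i:=1-\rho_i-\lambda_i>0$. We keep these assumptions throughout and study the method of [5] with the larger stepsize range of [4].

**Algorithm 1.1** Let $(x_0,y_0)\in H_1\times H_2$, $a_k\in[a,a']\subset(0,1)$, $\varepsilon>0$ and $\theta\in(0,2)$. Put $r_k=Ax_k-By_k$ and choose $\gamma_k$ with

$$\gamma_k\ge\varepsilon,\qquad \gamma_k\bigl(\|A^*r_k\|^2+\|B^*r_k\|^2\bigr)\le\theta\|r_k\|^2. \tag{1.2}$$

Then set

$$\begin{cases}x_{k+1}=a_kx_k+(1-a_k)U(x_k-\gamma_kA^*r_k),\\ y_{k+1}=a_ky_k+(1-a_k)V(y_k+\gamma_kB^*r_k).\end{cases}$$

**Remark 1.1** The stepsizes of [5, Theorem 3.1] satisfy (1.2). So does the familiar nonincreasing rule

$$\gamma_{-1}=1,\qquad\gamma_k=\min\Bigl\{\gamma_{k-1},\frac{\theta\|r_k\|^2}{\|A^*r_k\|^2+\|B^*r_k\|^2}\Bigr\}, \tag{1.3}$$

with $\gamma_k=\gamma_{k-1}$ if $r_k=0$. For this rule $\varepsilon=\min\{1,\theta/(\|A\|^2+\|B\|^2)\}$, a number that the user need not know.

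We define the mappings on the whole spaces so that every step makes sense. Unlike [5], we do not stop when $r_k=0$, since this equation alone does not imply (1.1).

Theorem 3.1 of [5] states, under a demiclosedness assumption, that the iterates converge weakly and that $\|r_k\|$, $\|x_{k+1}-x_k\|$ and $\|y_{k+1}-y_k\|$ tend to zero. Related work obtains strong convergence of modified schemes or treats wider classes of mappings; see, for example, [7, 8].

Rates for the $k$th iterate are known for Mann-type iterations of nonexpansive mappings [9–11] and for cyclic projections onto subspaces [12]. Those results do not apply here, because the $T_i$ may be discontinuous and the operator changes with $\gamma_k$. The usual Fejér argument shows that the squared residuals are summable. This gives $O(1/k)$ for the *best* of the first $k$ iterates, but it allows a residual of order one at an arbitrarily late time.

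We determine how large the residual of the $k$th iterate itself can be. Theorem 3.1 gives a uniform logarithmic bound when $\Gamma\ne\emptyset$ and the stepsizes are bounded. Theorem 3.2 gives a logarithmic lower bound when $N\ge2$ and $a_k$ is constant. Theorem 3.3 identifies a parameter range in which the two bounds agree up to a constant factor. To our knowledge, neither bound was known.

Comparing an orbit with its translates in time, and with its negative in the odd case, is a classical device [13]. Testing Mann iterations on a shift operator is also classical; see [9]. The new ingredients are a recursion between the time scales $s$ and $s^2$ (Lemma 2.2) and a construction that attains its constant at every scale.

## 2 Preliminaries

Let $H$ be a real Hilbert space and $\rho\in[0,1)$. A mapping $T:H\to H$, with $F=I-T$, is *$\rho$-strictly pseudononspreading* [14] if

$$\|Tx-Ty\|^2\le\|x-y\|^2+\rho\|Fx-Fy\|^2+2\langle Fx,Fy\rangle\qquad(x,y\in H).$$

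Expanding the left side gives the equivalent condition

$$2\langle x-y,Fx-Fy\rangle-(1-\rho)\|Fx-Fy\|^2+2\langle Fx,Fy\rangle\ge0. \tag{2.1}$$

We use two standard results.

- *Opial's lemma* [15, Theorem 5.5]. If $\Gamma\neq\emptyset$, $\|z_k-p\|$ is nonincreasing for each $p\in\Gamma$, and every weak sequential cluster point of $\{z_k\}$ lies in $\Gamma$, then $\{z_k\}$ converges weakly to a point of $\Gamma$.
- *Hilbert's inequality* [16, Theorem 316]. For nonnegative $\varphi,\psi\in L^2(0,\infty)$, we have $\iint\varphi(u)\psi(v)(u+v)^{-1}\,du\,dv\le\pi\|\varphi\|_2\|\psi\|_2$.

Part (c) of the next lemma is due to Osilike and Isiogugu [14].

**Lemma 2.1** *Let $T$ be $\rho$-strictly pseudononspreading and $F=I-T$. Let $\lambda>0$ and $\delta=1-\rho-\lambda>0$. Then:*

(a) $\|(x-\lambda Fx)-(y-\lambda Fy)\|^2\le\|x-y\|^2-\lambda\delta(\|Fx\|^2+\|Fy\|^2)+2\lambda(1+\delta)\langle Fx,Fy\rangle$.

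(b) $\|Fx\|\le\frac5{1-\rho}(\|Fy\|+\|x-y\|)$.

(c) *If $x_n\rightharpoonup x$ and $Fx_n\to0$, then $Fx=0$.*

*Proof* For (a), expand the square and apply (2.1).

For (b), put $d=\|Fx-Fy\|$ and $u=\|Fy\|+\|x-y\|$. By (2.1), $(1-\rho)d^2\le2du+2u^2$. Hence $d\le4u/(1-\rho)$, and (b) follows.

For (c), apply (2.1) to $x_n$ and $x$ and pass to the limit. This gives $-(1-\rho)\|Fx\|^2\ge0$. □

The next lemma is the source of the rate.

**Lemma 2.2** *Let $K>1$, $C_0>0$ and $0\le f\in L^1(0,\infty)$. Let $\omega:[0,\infty)\to[0,\Omega]$ be nonincreasing. Suppose that for every $\ell>0$ there is a locally absolutely continuous function $\Psi_\ell\ge0$ such that, for almost every $t$,*

$$\Psi_\ell(t)\le C_0\Bigl(\ell\int_t^{t+\ell}f+f(t)+f(t+\ell)\Bigr), \tag{2.2}$$

$$\Psi_\ell'(t)\le-f(t)-f(t+\ell)+2\bigl(K+\omega(t)-\omega(t+\ell)\bigr)\sqrt{f(t)f(t+\ell)}. \tag{2.3}$$

*Put $\kappa=\log_2\frac K{K-1}$. Then there is $C=C(K,C_0,\Omega)$ such that*

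$$\int_{\tau-1}^{\tau+1}f\le\frac C{(\log\tau)^\kappa}\int_{\tau/2}^\infty f\qquad(\tau\ge2).$$

*Proof* Fix $\tau$ and write $E(s)=\int_{\tau-s}^{\tau+s}f$. Let $s,P\ge1$, $\Lambda=2se^P$ and $L=P\Lambda^2$, and assume that $L\le\tau/2$. Note that $L\ge4\Lambda$. Put $S=[\tau-s,\tau+s]$ and $g=\sqrt f\,\mathbf 1_{[\tau-L,\tau+L]}$.

Take $\ell\in(2s,\Lambda]$ and $t_0\in[\tau-L,\tau-L/2]$, and integrate (2.3) over $[t_0,\tau+s]$. The ranges of both $t$ and $t+\ell$ contain $S$ and lie in $[\tau-L,\tau+L]$. The points $t$ and $t+\ell$ are never both in $S$. If neither is in $S$, we use

$$-f(t)-f(t+\ell)+2K\sqrt{f(t)f(t+\ell)}\le(K-1)\bigl(f(t)+f(t+\ell)\bigr).$$

If exactly one is in $S$, an endpoint of $S$ lies between them. Since $\Psi_\ell\ge0$, we obtain

$$2E(s)\le\Psi_\ell(t_0)+2(K-1)\bigl(E(L)-E(s)\bigr)+2\int Z(t,t+\ell)g(t)g(t+\ell)\,dt, \tag{2.4}$$

where

$$Z(t,t')=K\mathbf 1_{\{t\le\tau-s\le t'\}}+K\mathbf 1_{\{t\le\tau+s\le t'\}}+\omega(t)-\omega(t').$$

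Average (2.4) uniformly in $t_0$, and in $\ell$ with respect to the probability measure $d\ell/(P\ell)$ on $(2s,\Lambda]$. By (2.2), the average of $\Psi_\ell(t_0)$ is at most

$$2C_0(\Lambda^2+2)E(L)/L\le3C_0E(L)/P.$$

For every real $c$, Hilbert's inequality gives

$$\iint_{t\le c\le t'}\frac{g(t)g(t')}{t'-t}\,dt\,dt'\le\frac\pi2E(L).$$

For $t<t'$ we have $\omega(t)-\omega(t')=\int_0^\Omega\mathbf 1_{\{\omega(t')\le u<\omega(t)\}}\,du$. By monotonicity, each set in this integral is contained in a set $\{t\le c_u\le t'\}$. The average of the last term in (2.4) is therefore at most $\pi(2K+\Omega)E(L)/P$. Altogether,

$$E(s)\le\frac{K-1}K\Bigl(1+\frac{C'}P\Bigr)E\bigl(4Pe^{2P}s^2\bigr),\qquad C'=C'(K,C_0,\Omega). \tag{2.5}$$

Let $s_0=1$, $P_j=(j+1)^2$ and $s_{j+1}=4P_je^{2P_j}s_j^2$. Then

$$2^{-j}\log s_j\le\sum_{i\ge0}2^{-i-1}\bigl(\log(4P_i)+2P_i\bigr)<\infty.$$

Let $J$ be the largest index with $s_J\le\tau/2$. The last estimate, applied to $s_{J+1}$, gives $2^J\ge c\log\tau$ with an absolute constant $c>0$. Since $\sum1/P_j<\infty$, iterating (2.5) yields $E(1)\le C2^{-\kappa J}E(\tau/2)$. □

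The remaining two lemmas are used for the lower bound. In a space $\ell^2(\mathcal I)$, write $x^+$ and $x^-$ for the coordinatewise positive and negative parts of $x$.

**Lemma 2.3** *Let $H=\bigoplus_jX_j$ be a finite orthogonal sum of spaces of the form $\ell^2(\mathcal I)$. Let $W$ act on each $X_j$ as a linear isometry, let $\eta_j\in(0,1]$, and put $F^0x=(x-Wx^+)/(2-\rho)$. Let $E:H\to H$ have nonnegative values, vanish outside the nonnegative cone, and satisfy*

$$\sum_j\Bigl(2\langle x_j,E(x)_j\rangle+\frac{22}{\eta_j}\|E(x)_j\|^2\Bigr)\le\sum_j(1-\eta_j)\|(F^0x)_j\|^2\qquad(x\in H). \tag{2.6}$$

*Then $T=I-F^0+E$ is $\rho$-strictly pseudononspreading.*

*Proof* The left side of (2.1) is a sum over the components. Fix $j$ and suppress it from the notation. Let $p,p',e,e'$ be the $j$th components of $F^0x,F^0y,E(x),E(y)$. Then

$$2\langle x-y,p-p'\rangle-(2-\rho)\|p-p'\|^2=\frac{\|x-y\|^2-\|x^+-y^+\|^2}{2-\rho}\ge\frac12\|x^--y^-\|^2.$$

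So the terms of (2.1) that involve neither $e$ nor $e'$ add up to at least $\|p\|^2+\|p'\|^2+\frac12\|x^--y^-\|^2$.

Put $u=\|e\|+\|e'\|$. Since $e\ne0$ implies $x^-=0$, and $e'\ne0$ implies $y^-=0$, we have

$$2\langle y,e\rangle+2\langle x,e'\rangle\ge-2u\|x^--y^-\|\ge-\tfrac12\|x^--y^-\|^2-2u^2.$$

Also $\langle e,e'\rangle\ge0$. The $j$th summand of (2.1) is thus at least

$$\|p\|^2+\|p'\|^2-2\langle x,e\rangle-2\langle y,e'\rangle-4u(\|p\|+\|p'\|)-3u^2.$$

Finally,

$$4u(\|p\|+\|p'\|)+3u^2\le\eta_j(\|p\|^2+\|p'\|^2)+\frac{22}{\eta_j}(\|e\|^2+\|e'\|^2).$$

Sum over $j$ and apply (2.6) at $x$ and at $y$. □

Now fix $\rho_i,\lambda_i$ for $i=1,2$, and $a\in(0,1)$. Put $b=1-a$, $\delta_*=\max\{\delta_1,\delta_2\}$ and $\mu_i=\lambda_i/(2-\rho_i)\in(0,\frac12)$. On $\ell^2(\mathbb Z)$ define the isometries

$$(W_1x)(\nu)=x(\nu+1),\qquad (W_2x)(\nu)=\begin{cases}x(\nu),&\nu\ge1,\\-x(\nu),&\nu\le0,\end{cases}$$

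and the operators

$$\Phi_i=\frac{I-W_i}{2-\rho_i},\qquad L_i=I-\lambda_i\Phi_i=(1-\mu_i)I+\mu_iW_i,\qquad M=aI+bL_2L_1.$$

The operators $L_1,L_2,M$ have norm at most one and preserve nonnegativity. For a vector $\xi$, write

$$\xi_k=M^k\xi,\quad h_{k,1}=b\lambda_1\|\Phi_1\xi_k\|^2,\quad h_{k,2}=b\lambda_2\|\Phi_2L_1\xi_k\|^2,\quad h_k=h_{k,1}+h_{k,2}.$$

The following orbit keeps almost all its norm for $n$ steps and later loses almost all of it in about $\sqrt n$ steps.

**Lemma 2.4** *There is $C_1\ge1$, depending only on $\rho_i,\lambda_i,a$, with the following property. For $0<\eta\le\frac13$ and each integer $n\ge\eta^{-8}$, there are a unit vector $\xi\ge0$ and integers $n\le k'<k''$ such that:*

(a) $k''-k'\le C_1\sqrt n/\eta$.

(b) $\sum_{k=k'}^{k''-1}h_k\ge(1-C_1\eta)/(1+\delta_*)$, *and $h_k\le C_1\eta^4$ for $k\ge k'$.*

(c) *$L_2\xi_k=\xi_k$ for $k\le n$, and the maps $k\mapsto\xi_k$ and $k\mapsto L_1\xi_k$ are injective.*

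*Proof* Let $w=\lceil\sqrt n/\eta\rceil\le n/4$, $\xi=w^{-1/2}\mathbf 1_{(n,n+w]}$ and $p=b\mu_1$. For $\nu\ge1$ we have $(Mx)(\nu)=(1-p)x(\nu)+px(\nu+1)$. Hence

$$\xi_k(\nu)=\mathbb E\,\xi(\nu+Y_k)\qquad(\nu\ge1), \tag{2.7}$$

where $Y_k$ is binomial with parameters $k$ and $p$. The vector $\xi_k$ is supported in $(n-k,n+w]$. At the coordinate $n+w$, the vectors $\xi_k$ and $L_1\xi_k$ have the values $(1-p)^kw^{-1/2}$ and $(1-\mu_1)(1-p)^kw^{-1/2}$. This proves (c).

Put $k'=\lfloor n/p\rfloor$, $k^\circ=\lceil(n+2w)/p\rceil$ and $k''=k^\circ+w$. Then (a) holds. Testing (2.7) against $w^{-1/2}\mathbf 1_{[1,w]}$ gives

$$\|\xi_{k'}\|\ge1-\mathbb E|Y_{k'}-n|/w\ge1-2\eta.$$

By (2.7) and Chebyshev's inequality, the restriction of $\xi_{k^\circ}$ to $\nu\ge1$ has norm at most

$$\mathbb P(Y_{k^\circ}<n+w)\le2n/w^2\le2\eta^2.$$

The vectors supported in $\nu\le0$ form an invariant subspace on which $\|M\|\le1-2b\mu_2$. Therefore $\|\xi_{k''}\|\le2\eta^2+(1-2b\mu_2)^w=O(\eta)$.

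Since $W_i$ is an isometry, $\|L_ix\|^2=\|x\|^2-\lambda_i(1+\delta_i)\|\Phi_ix\|^2$. It follows that

$$\|\xi_k\|^2-\|\xi_{k+1}\|^2=(1+\delta_1)h_{k,1}+(1+\delta_2)h_{k,2}+\frac ab\|\xi_k-\xi_{k+1}\|^2. \tag{2.8}$$

The last term is nonincreasing in $k$ and has sum at most one, so it is at most $1/(k+1)$. Summing (2.8) gives

$$(1+\delta_*)\sum_{k=k'}^{k''-1}h_k\ge\|\xi_{k'}\|^2-\|\xi_{k''}\|^2-\frac{k''-k'}n\ge1-O(\eta).$$

For $k\ge k'$, (2.8) also gives $h_k\le2\|\xi_k-\xi_{k+1}\|\le2\sqrt{b/(an)}=O(\eta^4)$. □

## 3 Main results

Write $z_k=(x_k,y_k)$, $D=\operatorname{dist}(z_0,\Gamma)$ and $\delta=\min_i\delta_i$. The total squared residual of the $k$th iterate is

$$R_k=\varepsilon\|Ax_k-By_k\|^2+\sum_{i\le N}\|x_k-T_ix_k\|^2+\sum_{i>N}\|y_k-T_iy_k\|^2+\|z_{k+1}-z_k\|^2.$$

**Theorem 3.1** *Let each $T_i$ be $\rho_i$-strictly pseudononspreading, with $0<\lambda_i<1-\rho_i$. Let $\Gamma\ne\emptyset$, and let $\{z_k\}$ be generated by Algorithm 1.1.*

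(i) *The sequence $\{z_k\}$ converges weakly to a point of $\Gamma$, and $\sum_kR_k\le CD^2$.*

(ii) *Suppose that $\gamma_k\le\bar\gamma$ for all $k$. Put $\chi=2$ if $\{\gamma_k\}$ is nonincreasing, and $\chi=\sqrt{\bar\gamma/\varepsilon}+\sqrt{\varepsilon/\bar\gamma}$ otherwise. Put*

$$K=\max\Bigl\{1+\frac1\delta,\ \frac1a,\ \frac{\chi+\theta}{2-\theta}\Bigr\},\qquad\kappa=\log_2\frac K{K-1}.$$

*Then*

$$R_k\le\frac{CD^2}{(\log k)^\kappa}\quad(k\ge2),\qquad\text{and}\qquad(\log k)^\kappa R_k\to0.$$

(iii) *If $\{\gamma_k\}$ is bounded and every $T_i$ is odd, then $\{z_k\}$ converges strongly.*

*The constants depend only on $m,\rho_i,\lambda_i,a,a',\theta$ and, in* (ii), *on $\bar\gamma/\varepsilon$.*

Part (i) contains [5, Theorem 3.1] without its demiclosedness assumption, and it follows from the standard arguments of [4, 5, 14]. The new assertions are (ii) and (iii).

*Proof* Work in $H_1\times H_2$ and put $G(x,y)=Ax-By$. Let $F_i(x,y)=(x-T_ix,0)$ for $i\le N$, and $F_i(x,y)=(0,y-T_iy)$ for $i>N$. Each $F_i$ satisfies (2.1) with $\rho=\rho_i$. With $b_k=1-a_k$, the algorithm reads

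$$z_{k,0}=z_k-\gamma_kG^*r_k,\qquad\varphi_{k,i}=F_iz_{k,i-1},\qquad z_{k,i}=z_{k,i-1}-\lambda_i\varphi_{k,i},$$

$$v_k=z_{k,m}-z_k,\qquad z_{k+1}=z_k+b_kv_k.$$

Define

$$e_k=(2-\theta)\gamma_k\|r_k\|^2+\sum_i\lambda_i\delta_i\|\varphi_{k,i}\|^2,\qquad f_k=e_k+a_k\|v_k\|^2.$$

*Step 1: weak convergence.* Let $p\in\Gamma$. By (1.2),

$$\|z_{k,0}-p\|^2\le\|z_k-p\|^2-(2-\theta)\gamma_k\|r_k\|^2.$$

Lemma 2.1(a) then gives $\|z_k+v_k-p\|^2\le\|z_k-p\|^2-e_k$. Consequently,

$$\|z_{k+1}-p\|^2\le\|z_k-p\|^2-b_kf_k,\qquad\sum_kb_kf_k\le D^2. \tag{3.1}$$

By (1.2) and the definition of $e_k$, we have $\|z_{k,i}-z_k\|\le C\sqrt{e_k}$ for all $i$. Lemma 2.1(b) gives $\|F_iz_k\|\le C\sqrt{e_k}$, and hence

$$R_k\le Cf_k. \tag{3.2}$$

Thus $\sum R_k\le CD^2$. By Lemma 2.1(c) and the weak continuity of $G$, every weak sequential cluster point lies in $\Gamma$. Opial's lemma proves (i).

*Step 2: comparison of two iterations.* From now on let $\gamma_k\le\bar\gamma$, and let $k\le l$. Expanding the square and using (1.2), we get

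$$\begin{aligned}\|z_{k,0}-z_{l,0}\|^2\le{}&\|z_k-z_l\|^2-(2-\theta)\bigl(\gamma_k\|r_k\|^2+\gamma_l\|r_l\|^2\bigr)\\&+2\bigl(\gamma_k+\gamma_l+\theta\sqrt{\gamma_k\gamma_l}\bigr)\|r_k\|\|r_l\|.\end{aligned}$$

Put $\omega_k=\gamma_k/((2-\theta)\varepsilon)$ if the stepsizes are nonincreasing, and $\omega_k=0$ otherwise. In both cases $\{\omega_k\}$ is nonincreasing and bounded by $\Omega=\bar\gamma/((2-\theta)\varepsilon)$, and

$$\frac{\gamma_k+\gamma_l+\theta\sqrt{\gamma_k\gamma_l}}{(2-\theta)\sqrt{\gamma_k\gamma_l}}\le K+\omega_k-\omega_l.$$

Apply Lemma 2.1(a) for $i=1,\dots,m$. Since $(1+\delta_i)/\delta_i\le K$, the Cauchy–Schwarz inequality gives

$$2\langle z_k-z_l,v_k-v_l\rangle+\|v_k-v_l\|^2\le-e_k-e_l+2(K+\omega_k-\omega_l)\sqrt{e_ke_l}. \tag{3.3}$$

*Step 3: interpolation.* Let $\tau_k=\sum_{j<k}b_j$. For $t=\tau_k+\alpha$ with $0\le\alpha<b_k$, set

$$z(t)=z_k+\alpha v_k,\quad q(t)=\alpha(b_k-\alpha)\|v_k\|^2,\quad f(t)=f_k,\quad\omega(t)=\omega_k.$$

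The functions $z$ and $q$ are continuous and piecewise smooth, and $\int_0^\infty f\le D^2$. Define

$$\Psi_\ell(t)=\|z(t)-z(t+\ell)\|^2+q(t)+q(t+\ell).$$

Since $\|v_k\|^2\le f_k/a$, (2.2) holds with $C_0=1/a$.

Suppose that $t=\tau_k+\alpha$ and $t+\ell=\tau_l+\beta$ are not nodes. Then

$$\Psi_\ell'(t)=2\langle z_k-z_l,v_k-v_l\rangle+b_k\|v_k\|^2+b_l\|v_l\|^2-2(\alpha+\beta)\langle v_k,v_l\rangle.$$

By (3.3),

$$\Psi_\ell'(t)\le-f_k-f_l+2(K+\omega_k-\omega_l)\sqrt{e_ke_l}+2(1-\alpha-\beta)\langle v_k,v_l\rangle.$$

Here $|1-\alpha-\beta|\le1\le K\sqrt{a_ka_l}$. Another application of the Cauchy–Schwarz inequality proves (2.3).

*Step 4: the rate.* If $k\ge4/(1-a')^2$, then $\tau_k\ge2\sqrt k$. Lemma 2.2 gives

$$b_kf_k\le\int_{\tau_k-1}^{\tau_k+1}f\le\frac C{(\log k)^\kappa}\int_{\tau_k/2}^\infty f.$$

The last integral is at most $D^2$ and tends to zero. Together with (3.2), this proves (ii) for such $k$. The remaining indices are covered by (i).

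*Step 5: odd mappings.* In this case $0\in\Gamma$, so $\|z_k\|$ decreases to a limit $d$. The sequence $\{-z_k\}$ is generated by the algorithm with the same parameters. Steps 2 and 3 therefore show that

$$\widetilde\Psi_\ell(t)=\|z(t)+z(t+\ell)\|^2+q(t)+q(t+\ell)$$

also satisfies (2.3). Since $v_k\to0$, we have $\widetilde\Psi_\ell(t)\to4d^2$ as $t\to\infty$, for each fixed $\ell$.

Take $l>k$ and $\ell=\tau_l-\tau_k$, and integrate (2.3) from $\tau_k$ to infinity. This gives

$$4d^2\le\|z_k+z_l\|^2+2(K+\Omega)\int_{\tau_k}^\infty f.$$

By the parallelogram law,

$$\|z_k-z_l\|^2\le4(\|z_k\|^2-d^2)+2(K+\Omega)\int_{\tau_k}^\infty f.$$

Hence $\{z_k\}$ is a Cauchy sequence. □

We next show that the logarithm cannot be avoided.

**Theorem 3.2** *Let $N\ge2$. Fix the parameters $\rho_i,\lambda_i$ and a constant weight $a_k=a\in(0,1)$. Put $\kappa_*=\log_2(1+\delta_*)$, where $\delta_*=\max\{\delta_1,\delta_2\}$. There is $c>0$, depending only on these parameters, for which the following statements hold for every admissible choice of stepsizes.*

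(i) *For each $n\ge2$ there are a consistent problem* (1.1) *with $\|A\|,\|B\|\le1$ and an initial point with $D\le1$ such that*

$$\|Ax_n-By_n\|^2\ge c(\log n)^{-\kappa_*}.$$

*The same is true with $\|x_{n+1}-x_n\|^2$ or $\sum_{i\le N}\|x_n-T_ix_n\|^2$ on the left.*

(ii) *For each sequence $\psi_k\to\infty$ there is a single such problem and initial point for which*

$$\limsup_{k\to\infty}\psi_k(\log k)^{\kappa_*}\|Ax_k-By_k\|^2=\infty.$$

All mappings other than $T_1,T_2$ will be the identity. So any two members of the same family can play their role.

*Proof* We chain together orbits from Lemma 2.4. While one orbit loses its norm, Lemma 2.3 allows us to build up the next one, which lives on a much shorter time scale.

*Step 1: the scales.* Let $J\ge0$, and put

$$\eta_j=2^{-j-j_0},\qquad n_j=\eta_j^{-8}2^{2^j}\qquad(0\le j\le J).$$

Here $j_0$ is a sufficiently large integer depending only on the fixed parameters. Apply Lemma 2.4 to $(\eta_j,n_j)$ to obtain $\xi^j,k_j',k_j''$ and $h^j_{k,i}$. For $j\ge1$,

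$$k_j''-k_j'\le C_1\eta_j^{-5}2^{2^{j-1}}\le n_{j-1}\le k'_{j-1}. \tag{3.4}$$

Put $s_J=0$ and $s_{j-1}=s_j+k_j'$. By (3.4), the time intervals $I_j=[s_j+k_j',s_j+k_j'')$ are disjoint and occur in the order $I_J,\dots,I_0$.

Let $H_1=X_*\oplus X_0\oplus\dots\oplus X_J$, where $X_*=\mathbb R$ and $X_j=\ell^2(\mathbb Z)$. Let $W_i$ act as in Section 2 on each $X_j$ and as the identity on $X_*$. Extend $\Phi_i,L_i,M$ accordingly, and put $\eta_*=\eta_0$.

Starting from $x_0=\xi^J\in X_J$, define

$$x_k'=L_1x_k+\lambda_1E_{k,1},\qquad x_{k+1}=ax_k+b(L_2x_k'+\lambda_2E_{k,2}). \tag{3.5}$$

The vectors $E_{k,i}\ge0$ are zero unless specified below. All points in (3.5) are nonnegative.

*Step 2: transfer from $X_j$ to $X_{j-1}$.* By downward induction on $j$, we arrange that the $X_j$-component of $x_k$ is $\alpha_j\xi^j_{k-s_j}$ for all $k\ge s_j+k_j'$. This holds for $j=J$ with $\alpha_J=1$.

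Let $j\ge1$, and abbreviate $\eta=\eta_j$, $\alpha=\alpha_j$ and $q=k_j''-k_j'$. Put

$$g_{l,i}=\alpha^2h^j_{k_j'+l,i},\qquad c_l=\Bigl(\eta^2\alpha^2+(1-\eta)\sum_{u<l}(g_{u,1}+g_{u,2})\Bigr)^{1/2}-\eta\alpha,$$

$$\beta_{l,i}=\frac{(1-\eta)g_{l,i}}{c_l+c_{l+1}+2\eta\alpha}\qquad(0\le l<q).$$

Then $c_0=0$ and $\beta_{l,1}+\beta_{l,2}=c_{l+1}-c_l$. Lemma 2.4(b) gives $\beta_{l,i}\le C_1\eta^3\alpha$. At time $k=s_{j-1}+l\in I_j$, set

$$E_{k,i}=\frac{\beta_{l,i}}{b\lambda_i}\,\xi^{j-1}_{l+1}\in X_{j-1}.$$

By (3.4) and Lemma 2.4(c), $L_2$ fixes these vectors. Induction on $l$ in (3.5) shows that the $X_{j-1}$-component of $x_{s_{j-1}+l}$ is $c_l\xi_l^{j-1}$ for $0\le l\le q$. Afterwards this component evolves under $M$. So the required property holds with $\alpha_{j-1}=c_q$.

By Lemma 2.4(b),

$$\alpha_{j-1}\ge\frac{1-(C_1+2)\eta_j}{\sqrt{1+\delta_*}}\,\alpha_j.$$

For large $j_0$ it follows that

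$$\alpha_0\ge\tfrac12(1+\delta_*)^{-J/2}. \tag{3.6}$$

We now check (2.6) for the pairs $(x_k,E_{k,1})$ and $(x_k',E_{k,2})$, with $W=W_i$ and $\rho=\rho_i$. The $X_{j-1}$-components of $x_k$ and $x_k'$ have norm at most $c_l+\beta_{l,1}/b$. Since $\eta_{j-1}\ge\eta$, the left side of (2.6) is at most

$$\frac{\beta_{l,i}}{b\lambda_i}\Bigl(2c_l+\frac{2\beta_{l,1}}b+\frac{22\beta_{l,i}}{b\lambda_i\eta}\Bigr)\le\frac{\beta_{l,i}}{b\lambda_i}(2c_l+2\eta\alpha)\le(1-\eta)\frac{g_{l,i}}{b\lambda_i}.$$

The first inequality holds for large $j_0$, because the last two terms in the parentheses are $O(\eta^2\alpha)$. The final expression is exactly the $X_j$-term on the right side of (2.6). Thus (2.6) holds.

*Step 3: the last transfer.* The length of $I_0$ does not depend on $J$. By Lemma 2.4(b), there are $k_*\in I_0$ and $i\in\{1,2\}$ with $h^0_{k_*-s_0,i}\ge c'$, where $c'>0$ is independent of $J$. Set $E_{k_*,i}=c''\alpha_0\in X_*$, where $c''>0$ is defined by

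$$22(c'')^2/\eta_0=(1-\eta_0)c'/(b\lambda_i).$$

The corresponding point, $x_{k_*}$ or $x'_{k_*}$, has zero $X_*$-component. So (2.6) holds again. The $X_*$-component of $x_k$ is zero for $k\le k_*$ and equals $b\lambda_ic''\alpha_0$ for $k=k_*+1$.

*Step 4: the problem.* Lemma 2.4(c), applied to the $X_J$-component, shows that the points $x_k$ are distinct, and so are the points $x_k'$. We may therefore define $E_1(x_k)=E_{k,1}$ and $E_2(x_k')=E_{k,2}$ for $k\le k_*$, and $E_i=0$ elsewhere. By Lemma 2.3,

$$T_ix=x-\frac{x-W_ix^+}{2-\rho_i}+E_i(x)\qquad(i=1,2)$$

is $\rho_i$-strictly pseudononspreading on all of $H_1$. Moreover, $T_i0=0$.

Let $H_2=H_3=\mathbb R$, $B=0$ and $y_0=0$, and let $Ax$ be the $X_*$-component of $x$. Then $0\in\Gamma$. Since $r_k=0$ for $k\le k_*$, Algorithm 1.1 reproduces (3.5) up to $x_{k_*+1}$, whatever the stepsizes. By (3.6),

$$\|x_{k_*+1}-x_{k_*}\|^2\ge\|r_{k_*+1}\|^2\ge c\,2^{-\kappa_*J},\qquad k_*\ge2^{2^J}.$$

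Lemma 2.1(b) also gives $\|x_{k_*+1}-x_{k_*}\|^2\le C\sum_{i\le2}\|x_{k_*}-T_ix_{k_*}\|^2$.

Given $n\ge2$, take the least $J$ with $2^{2^J}\ge n$. Then $2^J\le2\log_2n$. Restart the algorithm at $x_{k_*+1-n}$ for the first assertion of (i), and at $x_{k_*-n}$ for the other two. By (3.1), both points have norm at most one. This proves (i).

*Step 5: a single problem.* Choose increasing integers $\nu_q\ge2$, $q\ge1$, with $\psi_{\nu_q}\ge8^q$. Take the example for the first assertion of (i) with $n=\nu_q$. Replace its mappings by $2^{-q}T_i(2^q\,\cdot)$ and multiply its initial point by $2^{-q}$. Form the orthogonal sum of these problems over $q$.

By Lemma 2.1(b) with $y=0$, the summed mappings are well defined. They satisfy (2.1) because that inequality is additive. The linear step does not move the $q$th summand before time $\nu_q$. Hence $\|r_{\nu_q}\|^2\ge c\,4^{-q}(\log\nu_q)^{-\kappa_*}$, which proves (ii). □

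Combining the two theorems gives the exact order.

**Theorem 3.3** *Fix $\rho_i,\lambda_i$ so that two members of one family attain $\delta=\min_i(1-\rho_i-\lambda_i)$. Let $a_k=a\in[\frac12,1)$, and use the rule* (1.3) *with $\theta\le\frac23$. Let $\mathcal W_k$ be the supremum of $\|Ax_k-By_k\|^2$ over all consistent problems with these parameters, $\|A\|,\|B\|\le1$ and $D\le1$. Then there are $c,C>0$ such that*

$$\frac c{(\log k)^{\log_2(1+\delta)}}\le\mathcal W_k\le\frac C{(\log k)^{\log_2(1+\delta)}}\qquad(k\ge2).$$

*The same holds for the supremum of $R_k$, with $\varepsilon=\theta/2$.*

*Proof* The stepsizes are nonincreasing and lie in $[\theta/2,1]$. Both $1/a$ and $(2+\theta)/(2-\theta)$ are at most $2$, and $2<1+1/\delta$. Thus $K=1+1/\delta$ and $\kappa=\log_2(1+\delta)=\kappa_*$. □

**Remark 3.1** The bound on the stepsizes in Theorem 3.1(ii) cannot be omitted. Let all $T_i=I$, $B=0$, $a_k=a$ and $b=1-a$. Put $h=(1-b/2)^n$, and take $A=\operatorname{diag}(1,\sqrt h)$ on $\mathbb R^2$ and $x_0=(1,1)$.

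With $\gamma_k=\frac12$ for $k<n$, we get $x_n=(h,(1-bh/2)^n)$. For large $n$, this gives $\|r_n\|^2/\|A^*r_n\|^2\ge1/(4h)$. So $\gamma_n=1/(8h)$ satisfies (1.2) with $\theta=\frac12$, and $\|r_{n+1}\|\ge b/8-h$. Since $\|A\|=1$ and $D=\sqrt2$, no uniform rate holds.

**Remark 3.2** Theorem 3.2 does not depend on our convention for $r_k=0$. In Step 4, take instead $H_3=\mathbb R^2$, $Ax=(x_*,0)$ and $By=(0,y)$, where $x_*$ is the $X_*$-component of $x$. Use a small $y_0\ne0$ and a constant stepsize below $\min\{1,\theta\}$. The points $x_0,\dots,x_{k_*+1}$ are unchanged, and $r_k$ never vanishes.

**Remark 3.3** We have not determined the optimal exponent when $\kappa<\kappa_*$. Theorem 3.2 also does not cover variable Mann weights, or the case in which both families have a single member.

## 4 Applications

A firmly nonexpansive mapping satisfies $\langle x-y,Fx-Fy\rangle\ge\|Fx-Fy\|^2$, and hence satisfies (2.1) with $\rho=0$. In this section we assume that $\lambda_i\in(0,1)$, the stepsizes are bounded, and the problem is consistent. The exponent $\kappa$ is that of Theorem 3.1.

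### 4.1 Split feasibility problem

Let $C_i\subset H_1$ for $i\le N$ and $Q_i\subset H_2$ for $i>N$ be closed convex sets. Take $H_3=H_2$ and $B=I$, and let the $T_i$ be the metric projections onto these sets. Since $\operatorname{dist}(Ax_k,Q_i)\le\|r_k\|+\operatorname{dist}(y_k,Q_i)$, Theorem 3.1 gives

$$\sum_{i\le N}\operatorname{dist}(x_k,C_i)^2+\sum_{i>N}\operatorname{dist}(Ax_k,Q_i)^2\le\frac{C(1+\varepsilon^{-1})D^2}{(\log k)^\kappa}\qquad(k\ge2).$$

If all the sets are symmetric about the origin, the projections are odd, and the iterates converge strongly.

### 4.2 Variational problems via resolvent mappings

Let $T_i=(I+M_i)^{-1}$, where the $M_i$ are maximal monotone operators. Then (1.1) asks for common zeros $x$ and $y$ of two families, subject to $Ax=By$.

For $i\le N$, the vector $x_k-T_ix_k$ belongs to $M_i(T_ix_k)$, and its squared norm is at most $CD^2(\log k)^{-\kappa}$. The same holds for $y_k-T_iy_k$ when $i>N$. If every $M_i$ is odd, for example the subdifferential of an even proper lower semicontinuous convex function, the convergence is strong. We do not claim that the logarithmic rate is optimal for projections or resolvents.

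## References

1. Moudafi, A: Alternating CQ-algorithm for convex feasibility and split fixed-point problems. J. Nonlinear Convex Anal. **15**, 809-818 (2014)
2. Moudafi, A, Al-Shemas, E: Simultaneous iterative methods for split equality problems and applications. Trans. Math. Program. Appl. **1**, 1-11 (2013)
3. López, G, Martín-Márquez, V, Wang, F, Xu, HK: Solving the split feasibility problem without prior knowledge of matrix norms. Inverse Probl. **28**, 085004 (2012)
4. Zhao, J: Solving split equality fixed-point problem of quasi-nonexpansive mappings without prior knowledge of operators norms. Optimization **64**, 2619-2630 (2015)
5. Che, H, Li, M: A simultaneous iterative method for split equality problems of two finite families of strictly pseudononspreading mappings without prior knowledge of operator norms. Fixed Point Theory Appl. **2015**, 1 (2015)
6. Kangtunyakarn, A, Suantai, S: A new mapping for finding common solutions of equilibrium problems and fixed point problems of finite family of nonexpansive mappings. Nonlinear Anal. **71**, 4448-4460 (2009)
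7. Zhao, J, Zhang, H: Solving split common fixed-point problem of firmly quasi-nonexpansive mappings without prior knowledge of operators norms. Abstr. Appl. Anal. **2014**, 389689 (2014)
8. Mohammed, LB, Kilicman, A: The problem of split equality fixed-point and its applications. arXiv:2403.19707
9. Cominetti, R, Soto, JA, Vaisman, J: On the rate of convergence of Krasnosel'skiĭ-Mann iterations and their connection with sums of Bernoullis. Isr. J. Math. **199**, 757-772 (2014)
10. Bravo, M, Cominetti, R: Sharp convergence rates for averaged nonexpansive maps. Isr. J. Math. **227**, 163-188 (2018)
11. Firmino, P, Leuştean, L: Rates of (T-)asymptotic regularity of the generalized Krasnoselskii-Mann-type iteration. arXiv:2501.09523
12. Reich, S, Zalas, R: Polynomial estimates for the method of cyclic projections in Hilbert spaces. Numer. Algorithms **94**, 1217-1242 (2023)
13. Baillon, JB, Bruck, RE, Reich, S: On the asymptotic behavior of nonexpansive mappings and semigroups in Banach spaces. Houst. J. Math. **4**, 1-9 (1978)
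14. Osilike, MO, Isiogugu, FO: Weak and strong convergence theorems for nonspreading-type mappings in Hilbert spaces. Nonlinear Anal. **74**, 1814-1822 (2011)
15. Bauschke, HH, Combettes, PL: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer, Cham (2017)
16. Hardy, GH, Littlewood, JE, Pólya, G: Inequalities, 2nd edn. Cambridge University Press, Cambridge (1952)
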